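\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MM}{\mathsf M}
\newcommand{\Score}{\mathsf{Score}}

\title{Bayesian ReLU Neural Networks Can Be Sampled \\ with Subpolynomially Many Backpropagation Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

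\begin{document}

\maketitle

\begin{abstract}
On $d$-dimensional product targets with ReLU-type kinks, leapfrog Hamiltonian Monte Carlo needs order $d^{1/2}$ gradient evaluations, against $d^{1/4}$ on smooth targets. We prove that kinks do not force any power of the dimension. Under a log-Sobolev inequality, our sampler uses $\kappa\, d^{o(1)}$ gradient evaluations, where the condition number $\kappa$ measures the kinks in operator norm and does not count them. The sampler sees only the discontinuous gradient returned by backpropagation. The surfaces of non-differentiability are unknown to it, and may be curved, intersecting and non-convex, as in deep ReLU networks. For one-hidden-layer ReLU networks in the mean-field scaling we also prove the log-Sobolev inequality. These non-log-concave posteriors can therefore be sampled, unconditionally, with a number of backpropagation passes that is subpolynomial in the width, the input dimension and the sample size.
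\end{abstract}

\section{Introduction}

Bayesian inference for neural networks relies on samplers that use gradients, above all Hamiltonian Monte Carlo (HMC) \citep{neal2011}. Their theory mostly assumes a Lipschitz gradient. Networks with ReLU activations violate this assumption, because the gradient jumps whenever a neuron switches on or off for some data point.

\citet{dinh2024} showed that these jumps are costly. A leapfrog step that crosses a surface of non-differentiability makes an energy error of first order in the step size. On a target with $d$ independent piece-wise affine components, HMC then needs order $d^{1/2}$ steps per trajectory, while $d^{1/4}$ suffice in the smooth case \citep{beskos2013}. The gap between the two settings has since widened: smooth well-conditioned targets can now be sampled with $d^{o(1)}$ gradient evaluations \citep{openai2026, guo2026}.

This leaves a basic question. Is a ReLU posterior intrinsically harder to sample than a smooth one, or does the difficulty lie with the integrator? Smoothing the activation does not settle it. In the product model, a softplus of width $w$ changes each marginal by a squared Hellinger distance of order $w^3$. One must then take $w \lesssim d^{-1/3}$, and the condition number becomes $d^{1/3}$.

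We show that the difficulty lies with the integrator. As long as the kinks do not pile up in any one direction, $d^{o(1)}$ evaluations of the discontinuous gradient are enough. The algorithm never locates a kink. It only forms linear combinations of gradients and Gaussian vectors, with coefficients fixed in advance.

\textbf{Our contributions.}
\begin{itemize}
\item We introduce a \emph{kink strength} $M$, which plays the role for jumps of the gradient that the smoothness constant $\beta$ plays for its continuous part. Under a log-Sobolev inequality with constant $\alpha$, we sample with $1+(\beta+M^2)/\alpha$ gradient evaluations, up to a subpolynomial factor (Theorem~\ref{main}).
\item For the product model of \citet{dinh2024}, this lowers the number of gradients from $d^{1/2}$ to $d^{o(1)}$ and the total cost from $d^{3/2}$ to $d^{1+o(1)}$ (Corollary~\ref{product}).
\item For one-hidden-layer ReLU networks in the mean-field scaling, we obtain a subpolynomial bound from a cold start, for arbitrary bounded inputs and with no mixing assumption (Theorem~\ref{shallow}).
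\item For deep ReLU networks with normalized layers, we show that the log-Sobolev constant is the only possible source of polynomial cost (Theorem~\ref{deep}).
\end{itemize}

\textbf{Related works.}
The closest work is \citet{openai2026}, which proves the subpolynomial bound for $C^2$ potentials with Hessian between $\Id$ and $2\,\Id$, following the smoothed Picard method of \citet{chen2026picard}. \citet{guo2026} extend it to smooth targets with a log-Sobolev inequality. We use the same architecture, and the following ideas are due to \citet{openai2026}: transport by conditional gradient means, bounds on all matrix splits of cumulants, a stationary flow that makes the noise of a mean estimator Gaussian, and a recursion that absorbs this noise into its Gaussian seeds. That analysis needs a Lipschitz gradient, whose fluctuation shrinks with the length scale. Near a kink the fluctuation is of order one at every scale. Our new ingredients are a curvature bound for curved kinks (Lemma~\ref{smoothing}), an anti-concentration bound for inexact chains (Lemma~\ref{avoid}), and an entropy analysis of the recursion that uses no continuity of the oracle (Proposition~\ref{recursion}).

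Earlier guarantees for non-smooth targets are polynomial. For $G$-Lipschitz potentials they scale with $G^2$ \citep{gopi2022, fan2023, chen2026high}, and $G^2$ is of order $d$ in the product model. For a smooth potential plus a convex non-smooth term, \citet{liu2026} obtain a $d^{1/2}$ dependence, given an exact sampling oracle for the non-smooth term. A network posterior has no such splitting, since its kinks are non-convex and sit inside the likelihood. Variants of HMC that treat each singular surface as an event \citep{pakman2013, afshar2015} must find every crossing.

\section{Gradient-Based Sampling for Potentials with Kinks}
\label{sec:background}

\textbf{Targets and gradient access.}
We wish to sample from
\[
P(q) \propto \exp\Big(-F(q) - \frac{\lambda}{2}|q|^2\Big), \qquad q \in \R^d, \quad \lambda \ge 0 .
\]
In a Bayesian network, $F$ is the negative log-likelihood and the quadratic term comes from the prior. An algorithm knows the numerical constants in our assumptions and may evaluate $\nabla F$. On a null set, which contains the kinks, the answer may be arbitrary. A \emph{vector operation} is an addition or a scalar multiplication in $\R^d$, or a draw from $\gamma = \mc N(0,\Id)$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\|X\|_2 = (\E|X|^2)^{1/2}$. The target satisfies a log-Sobolev inequality (LSI) with constant $\alpha$ if $\KL(\mu\|P) \le (2\alpha)^{-1}\E_\mu|\nabla\log(d\mu/dP)|^2$ for all $\mu$.

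\textbf{Potentials with kinks.}
The next assumption describes how the gradient of a ReLU network changes between two parameter vectors.

\begin{Assumption}
\label{kinks}
The function $F$ is $G$-Lipschitz. There are $\Lambda$-Lipschitz functions $h_1,\dots,h_J$, weights $m_i\ge0$, unit vectors $a_i$, and a set $\mc R$ of full measure on which $F$ and all $h_i$ are differentiable, such that:
\begin{itemize}
\item[(a)] $h_i(q+ta_i) = h_i(q)+t$ for all $q\in\R^d$ and $t\in\R$.
\item[(b)] $\sum_i m_i \,(w\cdot\nabla h_i(q))^2 \le M|w|^2$ for all $q\in\mc R$ and $w\in\R^d$.
\item[(c)] For all $q,q'\in\mc R$ and $w\in\R^d$,
\[
|w\cdot(\nabla F(q')-\nabla F(q))| \le \beta\,|w|\,|q'-q| + \sum_{i:\ h_i(q)h_i(q')\le0} m_i\,|w\cdot\nabla h_i(q)| .
\]
\end{itemize}
\end{Assumption}

In a network, $h_i$ is the pre-activation of one neuron on one data point, $a_i$ is the direction of its bias, and $m_i$ bounds the signal backpropagated to it. The kink strength $M$ is an operator norm. For example, $F(q)=\sum_i|q_i|$ has $d$ kinks and $G=\sqrt d$, but $M=2$. The algorithm is not given $h_i$, $m_i$ or $a_i$.

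\textbf{Gaussian smoothing and the proximal sampler.}
For $u>0$ and $\xi\sim\gamma$, let
\[
V_u(y) = -\log \E\, e^{-F(y+\sqrt u\,\xi)}, \qquad s_u=\nabla V_u, \qquad H_u=\nabla^2V_u ,
\]
with $V_0=F$ and $s_0=\nabla F$. Then $\partial_uV_u=\frac12\Delta V_u-\frac12|s_u|^2$. For $0\le v<u$, define the probability measures
\[
\nu^y_{u,v}(dx)\propto \exp\Big(-V_v(x)-\frac{|x-y|^2}{2(u-v)}\Big)dx, \qquad \nu^y_u=\nu^y_{u,0}.
\]
These are the transitions of a Markov process that runs from large to small variances: $\int\nu^x_{v,w}\,\nu^y_{u,v}(dx)=\nu^y_{u,w}$. Differentiating under the integral gives, for $X\sim\nu^y_{u,v}$,
\begin{equation}
s_u(y)=\E\, s_v(X), \qquad H_u(y)=\frac{\Cov(s_v(X),X)}{u-v}, \qquad |s_u|\le G. \label{eq:score}
\end{equation}

The proximal sampler with step $t$ \citep{lee2021} moves from $q$ to a draw from $\nu^y_u$, where $y=(q+\sqrt t\,\xi)/(1+\lambda t)$ and $u=t/(1+\lambda t)$. If $P_k$ is its law after $k$ steps, then under the LSI
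\begin{equation}
\KL(P_k\|P)\le(1+\alpha t)^{-2k}\KL(P_0\|P). \label{eq:prox}
\end{equation}
The same bound holds for the $\chi^2$ divergence if $P$ has spectral gap $\alpha$ \citep[Theorems 3 and 4]{chen2022}.

\section{Efficient Sampling in the Presence of Kinks}
\label{sec:main}

Our main result is the following.

\begin{Theorem}
\label{main}
For every $\eps>0$ there is a constant $C_\eps$ with the following property. Suppose that Assumption~\ref{kinks} holds and that $P$ satisfies an LSI with constant $\alpha$. For $\delta\in(0,1)$ and an initial law $P_0$, let
\[
\kappa=1+\frac{\beta+M^2}{\alpha}, \qquad D\ge d+J+e^{\Lambda}+\frac{G}{\sqrt\alpha}+\kappa+\KL(P_0\|P)+\frac1\delta .
\]
Given one draw from $P_0$, an algorithm using at most $C_\eps\,\kappa\,D^\eps$ gradient evaluations and vector operations returns a point whose law is within total variation distance $\delta$ of $P$.
\end{Theorem}

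When $\lambda>0$ we can start from the prior, for which Gaussian concentration gives $\KL(P_0\|P)\le G^2/(2\lambda)$. The bound has the same form as the one of \citet{guo2026} for smooth potentials, with $\beta$ replaced by $\beta+M^2$. It follows from \eqref{eq:prox} and an implementation of a single proximal step.

\begin{Theorem}
\label{step}
For every $\eps\in(0,1)$ there is $D_0$ with the following property. Suppose that Assumption~\ref{kinks} holds with $\beta,M\le1$, and let $D\ge\max\{D_0,d,J,G,e^\Lambda\}$. Given $y\in\R^d$ and $0<u\le D^{-\eps}$, one can sample from $\nu^y_u$ to total variation error $D^{-7}$ with at most $D^\eps$ gradient evaluations and vector operations.
\end{Theorem}

Both theorems are proved in Appendix~\ref{proof:main}. The rest of this section presents the four steps of the argument under the hypotheses of Theorem~\ref{step}. All statements hold once $D$ exceeds a threshold that depends only on the fixed exponents. We put
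\[
\ell=(\log D)^2, \qquad \rho=\ell^{-12}, \qquad r_*=\sqrt{1-\rho},
\]
and let $L$ be the smallest even integer with $\rho^L\le D^{-200}$. Thus $L=\mc O(\log D/\log\log D)$.

\textbf{Curvature created by kinks.}
A \emph{split} of a tensor is the matrix obtained by dividing its indices into two non-empty groups, the inputs and the outputs.

\begin{Lemma}
\label{smoothing}
Let $0<u\le\ell^{-3}$ and $y\in\R^d$.
\begin{itemize}
\item[(a)] $\|H_u(y)\|\le\ell/\sqrt u$. For $k\ge2$, every split of $\nabla^kV_u(y)$ has norm at most $C_k\,\ell\, u^{-(k-1)/2}$.
\item[(b)] For $0\le v<u$, the measure $\nu^y_{u,v}$ is the image of $\gamma$ under a $2\sqrt u$-Lipschitz map.
\item[(c)] $\nu^y_u(|h_i|\le t)\le \ell\,t/\sqrt u$ for all $i$ and $t>0$.
\end{itemize}
\end{Lemma}

So, up to logarithms, all the kinks together create no more curvature at length scale $\sqrt u$ than the single function $|q_1|$ does. This is much less than the curvature $1/u$ of the Gaussian factor. The proof, in Appendix~\ref{proof:smoothing}, is a bootstrap over scales.

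\textbf{Making the noise of a gradient Gaussian.}
Fix $y$ and $u$. For $0\le r<1$, let
\[
\mu_r\propto e^{-W_r}, \qquad W_r(z)=\tfrac12|z|^2+V_{u(1-r^2)}(y+\sqrt u\,rz).
\]
Then $\mu_0=\gamma$, and the map $z\mapsto y+\sqrt u\,rz$ sends $\mu_r$ to $\nu^y_{u,u(1-r^2)}$. The measures $\mu_r$ are transported into each other by the flow
\begin{equation}
\frac{dZ_r}{dr}=-\sqrt u\; s_{u(1-r^2)}(y+\sqrt u\,rZ_r), \label{eq:flow}
\end{equation}
which is a form of the heat-flow map of \citet{kim2012}. To follow it we need the means $s_v$, and we can only estimate them with noise. If that noise is Gaussian, it can serve as part of the randomness that the sampler needs anyway. The next result constructs such an estimator.

Let $u\le D^{-\eps}$, choose a noise level $\sigma\in[D^{\eps/4},D^{\eps/2}]$, and put
\[
\psi_r(z)=\sigma^{-1}s_{u(1-r^2)}(y+\sqrt u\,rz), \qquad 0\le r\le r_* .
\]
Note that $\psi_0=s_u(y)/\sigma$ is constant. A \emph{circuit of size $N$} takes inputs $z,\zeta\in\R^d$, computes at most $N$ vectors
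\begin{equation}
w_l=\psi_{r_l}\Big(c_lz+c_l'\zeta+\sum_{j<l}c_{lj}w_j\Big), \label{eq:circuit}
\end{equation}
and outputs a linear combination of the $w_l$. All coefficients are scalars of absolute value at most $N$. Neither they nor the $r_l$ may depend on $F$ or $y$.

\begin{Proposition}
\label{circuits}
Let $p=\lceil42/\eps\rceil$, and let $\omega_1,\dots,\omega_p>0$ be the Gauss--Legendre weights on $[0,1]$. For every fixed $\eps'>0$ there are $1$-Lipschitz circuits $\Gamma_1,\dots,\Gamma_p$ of size $D^{\eps'}$, and continuous functions $X_1,\dots,X_p,\zeta'$ of $(y,z,\zeta)$, such that the following holds for every $y$. If $(z,\zeta)\sim\gamma\otimes\gamma$, then $X_i\sim\mu_{r_*}$, $\zeta'\sim\gamma$, and
\[
\big\|z+\Gamma_i(z,\zeta)-X_i\big\|_2\le D^{-20}, \qquad
\Big\|\zeta+\sum_{i=1}^p\omega_i\psi_{r_*}(X_i)-\psi_0-\zeta'\Big\|_2\le D^{-20}.
\]
\end{Proposition}

In words, $s_u(y)$ plus Gaussian noise can be obtained from $p$ values of $s_{\rho u}$. The proof is in Appendix~\ref{proof:circuits}.

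\textbf{Staying away from the kinks.}
Applying Proposition~\ref{circuits} $L$ times gives a tree with $p^L=D^{o(1)}$ leaves. At a leaf the variance is tiny, and we would like to replace $s_{\rho^Lu}$ by $\nabla F$. This fails near a kink. An exact chain rarely ends there, but our chain is driven by inexact estimates, and its errors could steer it onto the kinks. The next lemma shows that such steering must be paid for, at a price that does not depend on the dimension or on the final scale.

\begin{Lemma}
\label{avoid}
Let $u\le\ell^{-3}$ and $u_j=\rho^ju$. Let $y_0$ be deterministic, and let $(x_j,y_j)_{1\le j\le L}$ be adapted to a filtration $(\mc G_j)$. Suppose that, given $\mc G_{j-1}$, the point $x_j$ has law $\nu^{y_{j-1}}_{u_{j-1},u_j}$. Let $Y$ be a random vector with a density. If
\[
\sum_{j=1}^L\frac{\E|y_j-x_j|^2}{u_j}\le\mc E \qquad\text{and}\qquad \E|Y-y_L|^2\le4u_L(d+\mc E),
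\]
then $\E|\nabla F(Y)-s_{u_L}(y_L)|^2\le C\mc E+D^{-20}$ for an absolute constant $C$.
\end{Lemma}

The proof is in Appendix~\ref{proof:avoid}. To end on a kink, the chain must either stay close to it at many successive scales, which is unlikely, or be pushed there by an error. Assumption~\ref{kinks}(b) limits the total weight of the kinks that one error can reach.

\textbf{The recursion.}
We evaluate the circuits in the tree with a cruder estimator of the same kind. Its errors only move the points at which gradients are taken. By Lemmas~\ref{smoothing} and~\ref{avoid}, their effect on the output is small compared with the noise level $\sigma$. Each level of the recursion therefore gains a power of $D$. Set
\[
k_*=\lceil88/\eps\rceil+1,\qquad N=D^{\eps/(32k_*^2)},\qquad \tau_k=N^{-4k},\qquad \sigma_0=D^{\eps/4},\qquad \sigma_k=\sigma_{k-1}/\tau_{k+1}.
\]
Then $\sigma_k\le\sigma_0N^{8k_*^2}=D^{\eps/2}$ for $k\le k_*$.

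\begin{Proposition}
\label{recursion}
For $0\le k\le k_*$ and $0<u\le D^{-\eps}$ there is a randomized routine $\Score_k(u,\cdot)$ that uses at most $N^{5(k+1)}$ gradient evaluations and vector operations. For every $y\in\R^d$ and every random input $Y$,
\[
\KL\Big(\Score_k(u,Y)\,\Big\|\,\mc N\big(s_u(y),(L+1)\sigma_k^2\Id\big)\Big)\le\KL\Big(Y\,\Big\|\,\mc N\big(y,\tau_k^2u\,\Id\big)\Big)+e_k,
\]
where $e_k=D^{2-k\eps/4}+D^{-18}$. The routine is not given $y$.
\end{Proposition}

The routine is described and analyzed in Appendix~\ref{proof:recursion}.

\section{Applications to ReLU Neural Networks}
\label{sec:applications}

The three results of this section are proved in Appendices~\ref{proof:product}--\ref{proof:deep}. In each of them, $\eps>0$ is arbitrary, $\delta\in(0,1)$ is the total variation error, and the algorithm starts from $\gamma$.

\subsection{Independent Components}

We begin with the model for which \citet{dinh2024} derived the $d^{1/2}$ scaling of HMC.

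\begin{Corollary}
\label{product}
Let $\phi:\R\to\R$ be continuous and piece-wise affine with finitely many pieces, with $e^{-\phi}$ integrable. Let $O$ be an orthogonal matrix, which need not be known. Then $P(q)\propto\exp(-\sum_i\phi((Oq)_i))$ can be sampled with $C_{\eps,\phi}(d/\delta)^\eps$ gradient evaluations and vector operations.
\end{Corollary}

\subsection{Networks with One Hidden Layer}

Take inputs $x_1,\dots,x_n\in\R^{d_0}$ with $|x_i|\le1$ and fixed output weights $c_j\in[-1,1]$. A constant input coordinate can supply the biases. For $q=(q_1,\dots,q_{d_1})\in\R^d$, where $d=d_0d_1$, let
\begin{equation}
f_q(x)=\frac1{d_1}\sum_{j=1}^{d_1}c_j\max(q_j\cdot x,0), \qquad F(q)=\frac{d_1}{n}\sum_{i=1}^n\mc L_i(f_q(x_i)). \label{eq:shallow}
\end{equation}
This is the mean-field scaling, in which the data can exert a force of order one on every neuron. The posterior is in general neither smooth nor log-concave, and $G^2$ is of the order of the width $d_1$.

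\begin{Theorem}
\label{shallow}
Suppose that the losses are $C^2$, with $|\mc L_i'|\le B$ and $0\le\mc L_i''\le B$. Then the posterior of \eqref{eq:shallow} under the prior $\gamma$ can be sampled with $C_{\eps,B}(nd/\delta)^\eps$ gradient evaluations.
\end{Theorem}

The theorem covers the logistic loss at any fixed temperature, with arbitrary labels.

\subsection{Deep Networks}

Consider the network $z_0=x$, $h_l=A_lz_{l-1}+b_l$, $z_l=\max(h_l,0)$, whose output $f_q(x)$ is the last pre-activation vector. We keep the weights in a bounded set by writing $(A_l)_{jk}=(\Omega_l)_{jk}\tanh(\theta_{ljk})$, with fixed non-negative matrices $\Omega_l$. The parameter $q=(\theta,b)\in\R^d$ has prior $\gamma$, and $F(q)=n^{-1}\sum_{i=1}^n\mc L_i(f_q(x_i))$. We call the model \emph{$B$-normalized} if $B$ bounds all of the following:
\begin{itemize}
\item the depth and the absolute values of the entries of the inputs;
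\item the row sums of every $\Omega_l$, and the column sums of $\Omega_l$ for $l\ge2$;
\item the absolute values of the entries of $\nabla\mc L_i$, and the Lipschitz constant of $\nabla\mc L_i$.
\end{itemize}
The widths are unrestricted. Examples are fully connected layers of equal width in the mean-field scaling, and locally connected layers with bounded fan-in and fan-out. The loss may be a sum over all output coordinates, or the output width times a function of their average.

\begin{Theorem}
\label{deep}
If the posterior of a $B$-normalized ReLU network satisfies an LSI with constant $\alpha$, it can be sampled with $C_{\eps,B}(1+\alpha^{-1})^{1+\eps}(nd/\delta)^\eps$ backpropagation passes over the data. In these passes the activations are capped at a level logarithmic in $nd(1+\alpha^{-1})/\delta$; the target is the uncapped posterior.
\end{Theorem}

\section{Conclusions and Future Works}

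Kinks of bounded strength slow leapfrog HMC by a power of the dimension, but they do not change the dimension exponent of gradient-based sampling, which is zero. Our result concerns complexity. The constant $C_\eps$ is very large, and we do not propose the algorithm as a practical replacement for HMC. It would be useful to know whether one or two levels of the recursion already help in practice. Other open questions are whether $\kappa$ can be improved to $\sqrt\kappa$, and whether $\delta^{-\eps}$ can be improved to a power of $\log(1/\delta)$. Finally, Assumption~\ref{kinks} is required on the whole parameter space. For deep networks with Gaussian weights of variance $1/\text{width}$, one can expect good constants only on a typical set, and a version of our theorem that is local to this set would be needed.

\appendix

\section{Appendix}

We use the following standard facts \citep{bakry2014}. A measure that is $c^{-1}$-strongly log-concave, or is the image of $\gamma$ under a $\sqrt c$-Lipschitz map, satisfies an LSI with constant $1/c$. It then has Poincar\'e constant at most $c$, and its centered $1$-Lipschitz functions are sub-Gaussian with variance proxy $c$.

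In Appendices~\ref{proof:smoothing}--\ref{proof:recursion} we have $\beta,M\le1$. Assumption~\ref{kinks}(b) says that the map $(\sqrt{m_i}\,h_i)_i$ is $1$-Lipschitz. Taking the trace in (b) and using $|\nabla h_i|\ge1$ bounds the total weight. Thus
\begin{equation}
\sum_im_i(h_i(q)-h_i(q'))^2\le|q-q'|^2, \qquad \sum_im_i\le d. \label{eq:frame}
\end{equation}
By (b), (c) and Cauchy--Schwarz, for $q,q'\in\mc R$,
\begin{equation}
|\nabla F(q')-\nabla F(q)|^2\le2|q-q'|^2+2\sum_im_i\mathbf 1\{|h_i(q)|\le\Lambda|q-q'|\}. \label{eq:jump}
\end{equation}

\subsection{Proof of Lemma \ref{smoothing}}
\label{proof:smoothing}

Let $A(u)=\sup_{0<v\le u}\sup_y\sqrt v\,\|H_v(y)\|$. In this proof $u\le1$, $e$ is a unit vector, and $X\sim\nu^y_u$. Let $\Xi=(X-y)/u+\nabla F(X)$, the negative gradient of the log-density at $X$.

\textbf{Crude bounds.}
Integration by parts gives $\E\,\Xi=0$ and $\E[(X-y)\Xi^\top]=\Id$. Since $|\nabla F|\le G$, it follows that
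\begin{equation}
\|e\cdot(X-y)\|_2\le\sqrt u+uG, \qquad \|X-y\|_2\le\sqrt{ud}+uG\le2D\sqrt u. \label{eq:crude}
\end{equation}
By \eqref{eq:score}, $A(1)\le2D^2$.

On a line parallel to $a_i$, the density is at most half the integral of the absolute value of its derivative. On that line, $\{|h_i|\le t\}$ is an interval of length $2t$. Hence, for non-negative functions $\phi$ and $t$ that are constant along $a_i$,
\begin{equation}
\E\big[\phi(X)\mathbf 1\{|h_i(X)|\le t(X)\}\big]\le\E\big[\phi(X)\,t(X)\,|a_i\cdot\Xi|\big]. \label{eq:line}
\end{equation}
In particular, $\PP(|h_i(X)|\le t)\le3Dt/\sqrt u$ for constant $t$.

Let $v$ be the largest number of the form $2^{-j}u$ with $v\le uD^{-11}$. Realize $X$ as the end of the Markov chain $X_u=y,X_{u/2},\dots,X_v,X$ with transitions $\nu$. Let $X'$ be a conditionally independent copy of $X$ given $X_v$. By \eqref{eq:crude}, $\E|X-X'|^2\le16D^2v$. Jensen's inequality and \eqref{eq:jump}, with the threshold $t=\sqrt uD^{-3}$, give
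\begin{equation}
\E|\nabla F(X)-s_v(X_v)|^2\le32D^2v+2d\Big(\frac{3Dt}{\sqrt u}+\frac{16\Lambda^2D^2v}{t^2}\Big)\le1. \label{eq:remainder}
\end{equation}

\textbf{Transport.}
The normalizing constant of $e^{-W_r}$ is $(2\pi)^{d/2}e^{-V_u(y)}$, which does not depend on $r$. Write $-\varphi_r$ for the vector field in \eqref{eq:flow}. The equation for $\partial_uV_u$ gives
\[
\partial_rW_r=-ur\Delta V+ur|s|^2+\sqrt u\,z\cdot s=\nabla W_r\cdot\varphi_r-\operatorname{div}\varphi_r .
\]
This is the continuity equation, so the flow transports the measures $\mu_r$. The field is smooth and bounded, so the flow has a limit as $r\to1$. As $V_v\to F$ uniformly when $v\to0$, we have $y+\sqrt uZ_1\sim\nu^y_u$ if $Z_0\sim\gamma$.

\textbf{Bootstrap.}
Suppose that $\sqrt u\,A(u)\le1/2$, and write $A=A(u)$. We derive three consequences.

First, $\varphi_r$ is Lipschitz with constant $\sqrt u\,Ar/\sqrt{1-r^2}$, whose integral over $[0,1]$ is at most $1/2$. The flow maps are therefore $2$-Lipschitz, and (b) holds at $u$.

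Second, if $w\le u$ and $w<w'\le2w$, then $\nu^x_{w',w}$ is $(2(w'-w))^{-1}$-strongly log-concave. By \eqref{eq:score} and the Poincar\'e inequality, $\sup\|H_{w'}\|\le2\sup\|H_w\|$. Thus
\begin{equation}
A(2u)\le3A(u). \label{eq:double}
\end{equation}

Third, the martingale increments $e\cdot(s_w(X_w)-s_{2w}(X_{2w}))$ are conditionally sub-Gaussian with proxy $2A^2$. There are $\mc O(\log D)$ of them between $u$ and $v$. Together with \eqref{eq:remainder}, this gives $\nabla F(X)-s_u(y)=\Delta_1+\Delta_2$, where each $e\cdot\Delta_1$ is sub-Gaussian with proxy $CA^2\log D$ and $\|\Delta_2\|_2\le1$. Since $\Xi=(X-\E X)/u+\Delta_1+\Delta_2$ and $J\le D$, we obtain
\begin{equation}
\Var(\partial_eF(X))\le CA^2\log D+2,\qquad
\Theta:=\E\max_i|a_i\cdot\Xi|\le C\sqrt{\frac{\log D}{u}}+CA\log D+1. \label{eq:theta}
\end{equation}

Moving a translation onto the density and using \eqref{eq:score}, we find
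\[
\lim_{t\downarrow0}\frac{\E[\partial_eF(X+te)-\partial_eF(X)]}{t}=\E[\partial_eF(X)\,e\cdot\Xi]=e\cdot H_u(y)e+\Var(\partial_eF(X)).
\]
The functions $|\partial_eh_i(x)|$ and $t_i(x)=|h_i(x+te)-h_i(x)|$ are constant along $a_i$. A sign change of $h_i$ between $x$ and $x+te$ forces $|h_i(x)|\le t_i(x)$. By Assumption~\ref{kinks}(c) and \eqref{eq:line},
\[
\E|\partial_eF(X+te)-\partial_eF(X)|\le t+\E\sum_im_i\,|\partial_eh_i(X)|\,t_i(X)\,|a_i\cdot\Xi|\le t+t\,\Theta .
\]
The last step uses Cauchy--Schwarz in $i$, Assumption~\ref{kinks}(b) and \eqref{eq:frame}. So $\|H_u(y)\|\le3+\Theta+CA^2\log D$. The same argument applies at every smaller variance, and hence
\begin{equation}
A(u)\le C\sqrt{\log D}+C\sqrt u\,(1+A(u)^2)\log D. \label{eq:improve}
\end{equation}

For $u\le D^{-9}$, the bound $A\le2D^2$ and \eqref{eq:improve} give $A(u)\le\log D$. Suppose that $A(u)\le\log D$ and $2u\le\ell^{-3}$. Then $A(2u)\le3\log D$ by \eqref{eq:double}, and \eqref{eq:improve} improves this to $A(2u)\le\log D$. By induction, $A(\ell^{-3})\le\log D$. This proves the first part of (a), and also (b). Part (c) follows from \eqref{eq:line} and \eqref{eq:theta}.

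\textbf{Higher derivatives.}
We use the all-split cumulant bound of \citet{openai2026}: if $Y$ has exponential moments and Poincar\'e constant $c$, every split of its $k$-th cumulant has norm at most $C_kc^{k/2}$. We recall their argument. The Appell polynomial $P_j(Y)=\nabla^j_\theta(e^{\theta\cdot Y}/\E e^{\theta\cdot Y})|_{\theta=0}$ and its derivatives of order below $j$ have mean zero. Applying the Poincar\'e inequality $j$ times gives $\|\langle K,P_j(Y)\rangle\|_2\le j!\,c^{j/2}|K|$ for every tensor $K$. This bounds the matrices $\E[P_j\otimes P_{j'}]$, which are the mixed derivatives at zero of $\E e^{(\theta+\theta')\cdot Y}/(\E e^{\theta\cdot Y}\E e^{\theta'\cdot Y})$. The splits of the cumulants are the mixed derivatives of the logarithm of this function, so they are finite linear combinations of tensor products of these matrices.

Now let $X\sim\nu^y_{u,u/2}$. The vector $Y=(X/\sqrt u,\ s_{u/2}(X)/\ell)$ has Poincar\'e constant at most $3$. By \eqref{eq:score}, $\nabla^kV_u(y)$ is $(2/u)^{k-1}$ times the joint cumulant of $s_{u/2}(X)$ and $k-1$ copies of $X$. This proves the rest of (a). \qed

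\subsection{Proof of Proposition \ref{circuits}}
\label{proof:circuits}

Put $\eta=\sigma\sqrt u\le1$, so that \eqref{eq:flow} reads $\dot Z_r=-\eta\psi_r(Z_r)$ and $\nabla W_r=z+\eta r\psi_r$. A quantity is \emph{moderate} if it is at most $C\ell^C$, where $C$ depends only on fixed orders of differentiation. Such bounds are uniform in $F$, $y$, $u$, $\sigma$ and $r\in[0,r_*]$. All fields below are smooth with derivatives of polynomial growth, and all measures have Gaussian tails. This justifies the integrations by parts.

\textbf{Tame tensors.}
A tensor field of order at least two is \emph{tame} if all splits of it and of its derivatives have moderate norm, uniformly in space.

Contracting two tame fields along one pair of indices gives a tame field. Indeed, take a split of the result. Each factor has a free index, so we can order the factors so that the first has a free input and the second has a free output. Regard the contracted index as an output of the first and an input of the second. The split is then a product of splits of the two factors, each tensored with an identity. Derivatives are handled by the Leibniz rule. By the chain rule, composition with a map that has a tame Jacobian also preserves tameness.

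Let $\Psi_j(z)=\sigma^{-1}u^{(j-1)/2}\,(\nabla^jV_{u(1-r^2)})(y+\sqrt u\,rz)$. Then $\Psi_1=\psi_r$ and $\nabla\Psi_j=r\Psi_{j+1}$. By Lemma~\ref{smoothing}(a), $\sigma\Psi_j$ is tame for $j\ge2$, and so is $\nabla^2W_r$. Let $T_{r,t}$ be the flow map from time $r$ to time $t$, and write
\[
T_{r,t}(z)=z-\eta I_{r,t}(z),\qquad I_{r,t}(z)=\int_r^t\psi_{t'}(T_{r,t'}z)\,dt',\qquad I_r=I_{r,r_*}.
\]
The tensor $\nabla^jT_{r,t}$ solves a linear equation in $t$. Its coefficient $-\eta\nabla\psi_t$ has norm at most one, and its source is built by single contractions from derivatives of $\psi_t$ and lower derivatives of $T_{r,t}$. Gr\"onwall's inequality and induction on $j$ show that $\nabla T_{r,t}$ is tame. Hence $\sigma\nabla I_{r,t}$ is tame.

\textbf{Regularity along the transport.}
For a measure $\mu\propto e^{-W}$ with $\nabla^2W$ tame, let $\nabla^*f=\nabla W\cdot f-\operatorname{div}f$ be the adjoint of $\nabla$, acting on one index of the tensor field $f$. For tame $K$, let $\MM_K$ denote any operator that applies a split of $K$ to some of the indices of $f$. Integration by parts and differentiation give
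\[
\E_\mu|\nabla^*f|^2\le\E_\mu\langle f,\nabla^2W f\rangle+\E_\mu|\nabla f|^2,\qquad
\nabla\nabla^*f=\nabla^*\nabla f+\MM_{\nabla^2W}f .
\]
Also $\nabla\MM_Kf=\MM_{\nabla K}f+\MM_K\nabla f$. Here and below we suppress permutations of indices. It follows that any fixed product $\mathfrak a$ of $j$ operators of the types $\nabla$, $\nabla^*$, $\MM_K$ satisfies
\begin{equation}
\|\mathfrak af\|_{L^2(\mu)}\le(\text{moderate})\cdot\sum_{i\le j}\|\nabla^if\|_{L^2(\mu)}. \label{eq:sobolev}
\end{equation}
If $f$ is tame, the right side is a moderate multiple of $\sqrt d$, because a split with one output index has rank $\mc O(d)$.

Take $\mu=\mu_r$, and let $\mc D=\partial_r-\eta\psi_r\cdot\nabla$ be the derivative along the flow. Differentiating the equation for $V$ $j$ times gives
\begin{equation}
\mc D\Psi_j=\nabla^*\Psi_{j+1}+\eta r\sum_{\emptyset\ne E\subsetneq\{1,\dots,j\}}\Psi_{|E|+1}\cdot\Psi_{j-|E|+1}, \label{eq:material}
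\end{equation}
where the dot is a single contraction and the first factor carries the indices in $E$. We also have the commutation rules
\[
[\mc D,\nabla]=\eta r\,\MM_{\Psi_2}\nabla,\qquad
[\mc D,\nabla^*]=\eta r\,\nabla^*\MM_{\Psi_2},\qquad
[\mc D,\MM_{K}]=\MM_{\mc DK},
\]
and the identity $\MM_{\nabla^*K}=\nabla^*\MM_K+\MM_K\nabla$. The second rule is the adjoint of the first, since the flow transports $\mu_r$. The others are the product rule. In the last identity, the extra index of $K$ is an output in the first term and an input in the second.

Consider the algebra generated by $\nabla$, $\nabla^*$ and the $\MM_{\Psi_j}$ with $j\ge2$, with coefficients polynomial in $r$ and $\eta$. By these rules, \eqref{eq:material} and the factorization of single contractions, it is stable under $[\mc D,\cdot\,]$. Now $\mc D\,\Id=0$. From \eqref{eq:material} with $j=1$ and from $\mc DI_r=-\psi_r$ we get
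\begin{equation}
\mc D\psi_r=\nabla^*\Psi_2=\nabla^*\MM_{\Psi_2}\Id,\qquad
\mc D\nabla I_r=-r(\Id-\eta\nabla I_r)\Psi_2=-r\,\nabla T_{r,r_*}\Psi_2. \label{eq:first}
\end{equation}
Therefore, for $j\ge1$, both $\mc D^j\psi_r$ and $\mc D^j\nabla I_r$ are sums of elements of the algebra applied to the tame fields $\Id$ and $\nabla I_r$.

Call a smooth random curve $(f_t)$ \emph{regular} if, for every $j\ge0$, $\sup_t\|\partial_t^jf_t\|_2$ is at most a moderate multiple of $D$. Let $Z_r\sim\mu_r$ follow the flow, and let $\zeta\sim\gamma$ be independent of it. By \eqref{eq:sobolev} and $|\psi_r|\le D$, the curves $\psi_r(Z_r)$ and $\nabla I_r(Z_r)\zeta$ are regular.

\textbf{Two stationary flows.}
Let $S$ be a tame matrix field. Define the vector field $g$ by $\nabla^*(S\zeta)=\zeta\cdot g$ for constant $\zeta$. The flow
\begin{equation}
\dot x=-S(x)\zeta,\qquad\dot\zeta=g(x) \label{eq:stationary}
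\end{equation}
has generator $\mc Af=\nabla_x^*(S\nabla_\zeta f)-\nabla_\zeta^*(S^\top\nabla_xf)$, as the mixed second derivatives cancel. In both of our cases its vector field has linear growth, so it is complete and preserves $\mu\otimes\gamma$. By \eqref{eq:sobolev} on $\R^{2d}$, if $\nabla f$ is tame and $j\ge1$, then $\|\mc A^jf\|_2$ is a moderate multiple of $\sqrt d$.

The first case is $S=-\Id$ and $\mu=\mu_r$, which is Hamiltonian dynamics for $W_r$. The second is a version of the centering flow of \citet{openai2026}. Here $\mu=\mu_{r_*}$ and
\[
S(x)=\int_0^{r_*}(\nabla T_{r,r_*}\Psi_2)(T_{r_*,r}\,x)\,dr .
\]
For a test function $\phi$, the chain rule and \eqref{eq:first} give
\[
\E[\nabla\phi(Z_{r_*})\cdot S(Z_{r_*})\zeta]
=\int_0^{r_*}\E[\phi(Z_{r_*})\,\zeta\cdot\nabla^*\Psi_2(Z_r)]\,dr
=\E[\phi(Z_{r_*})\,\zeta\cdot(\psi_{r_*}(Z_{r_*})-\psi_0)].
\]
So $g=\psi_{r_*}-\psi_0$. Start this flow from $(T_{0,r_*}z,\zeta)$. Let $X_i=x(t_i)$ at the Gauss--Legendre nodes $t_i$, and let $\zeta'=\zeta(1)$. By stationarity these have the required laws, and
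\[
\zeta'=\zeta+\int_0^1\psi_{r_*}(x(t))\,dt-\psi_0 .
\]
Since $\sigma S$ is tame, $\|\mc A^{2p}\psi_{r_*}\|_2$ is at most a moderate multiple of $\sigma^{-2p}\sqrt d\le D^{-20.5}$. The quadrature rule is exact up to degree $2p-1$, so its error is at most $D^{-20}$. This is the second estimate of the proposition.

\textbf{Approximation by circuits.}
By Lemma~\ref{smoothing}(a), each $\psi_r$ is $(\ell^7/\sigma)$-Lipschitz. Induction over \eqref{eq:circuit} shows that a circuit of size $N'\le D^{\eps/100}$ has Lipschitz constant at most
\begin{equation}
4N'^3\ell^7/\sigma\le D^{-\eps/5}. \label{eq:contract}
\end{equation}
Call a family of maps, each with a specified input law, \emph{computable} if for all fixed $a,\eps'>0$ and large $D$, every member is within $D^{-a}$ in $L^2$ of a circuit of size $D^{\eps'}$. A \emph{scalar map} $\Pi$ forms linear combinations of the input vectors with known bounded coefficients. Time intervals below have length between $1/2$ and $1$. We use three closure rules. In each of them the size grows at most to a fixed power, which is harmless because $\eps'$ is arbitrary.

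\emph{(i) Composition.} If $f'$ is computable and $f$ is computable under the law of $\Pi z+f'(z)$, then $f(\Pi z+f'(z))$ is computable. To see this, substitute one circuit into the other and use \eqref{eq:contract}.

\emph{(ii) Derivatives and integrals.} Let $(f_t)$ be regular and computable, and let $j\ge0$ be fixed. Then $\partial_t^jf_t$ is computable. So is $\int k(t)\partial_t^jf_t\,dt$, for any known scalar kernel with $\int|k|\le C$. Indeed, cut the interval into $n'=\lceil D^{\eps'}\rceil$ equal pieces and interpolate at $p'$ equispaced nodes on each. By Taylor's formula, the $L^2$ error in the $j$-th derivative is at most $C_{p'}n'^{\,j-p'}\sup_t\|\partial_t^{p'}f_t\|_2$. This is below $D^{-a}$ for a large fixed $p'$. The coefficients of the nodal values have absolute sum at most $C_{p'}n'^{\,j}$.

\emph{(iii) Integral equations.} Suppose that $z(t)=\Pi_tz+\int k(t,t')f_{t'}(z(t'))\,dt'$ with a known bounded scalar kernel, where $z(t)$ may be a pair of vectors. If $f_t$ is computable under the law of $z(t)$ and the curve $f_t(z(t))$ is regular, then $z(t)-\Pi_tz$ is computable. Indeed, let $\phi_i=f_{t_i}(z(t_i))$ at the nodes of (ii). Then $z(t)=\Pi_tz+\sum_ic_i(t)\phi_i$ up to $D^{-a}$, with $\sum_i|c_i(t)|\le C_{p'}$. If $\hat f_i$ is a circuit approximating $f_{t_i}$, then
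\[
\phi_i=\hat f_i\Big(\Pi_{t_i}z+\sum_jc_j(t_i)\phi_j\Big)+\mc O(D^{-a})\quad\text{in }L^2 .
\]
By \eqref{eq:contract}, the right side is a contraction with factor $\mc O(D^{-\eps/5})$ in the norm $\max_i\|\phi_i\|_2$. A fixed number of Picard iterations from zero therefore gives circuits that approximate the $\phi_i$ to $\mc O(D^{-a})$.

We now apply these rules four times.
\begin{enumerate}
\item By (iii) and (ii) applied to the transport, $I_{r,t}$ is computable under $\mu_r$ for all $r,t\in[0,r_*]$.
\item Hamiltonian dynamics for $W_r$ satisfies $z(t)=z\cos t+\zeta\sin t-\eta r\int_0^t\sin(t-t')\psi_r(z(t'))\,dt'$. The curves $\psi_r(z(t))$ and $I_r(z(t))$ are regular. By (iii) and (i), $I_r(z(t))$ is computable under $\mu_r\otimes\gamma$. By (ii), so is its derivative $\nabla I_r(z)\zeta$ at $t=0$.
\item By (i), the regular curve $f_r=\nabla I_r(T_{r_*,r}\,x)\zeta$ is computable under $\mu_{r_*}\otimes\gamma$. By \eqref{eq:first}, $\partial_rf_r$ vanishes at $r=0$, and
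\[
S(x)\zeta=-\int_0^{r_*}\frac{\partial_rf_r}{r}\,dr=-\int_0^{r_*}\log(r_*/r)\,\partial_r^2f_r\,dr .
\]
So $S(x)\zeta$ is computable by (ii).
\item The vector field of the centering flow is therefore computable. Its components are $\mc Ax$ and $\psi_{r_*}-\psi_0$, which are regular along the flow. By (iii), $x(t)-x(0)$ is computable. Since $x(0)=z-\eta I_0(z)$, rule (i) shows that $X_i-z$ is computable under $\gamma\otimes\gamma$.
\end{enumerate}
This gives the circuits $\Gamma_i$, which are $1$-Lipschitz by \eqref{eq:contract}. \qed

\subsection{Proof of Lemma \ref{avoid}}
\label{proof:avoid}

Given all the other variables, draw $X\sim\nu^{y_L}_{u_L}$. By \eqref{eq:crude}, $\E|Y-X|^2\le16D^2u_L(1+\mc E)$. Markov's inequality gives
\[
\PP\big(\Lambda|Y-X|>\sqrt{u_{L/2}}\big)\le16\Lambda^2D^2\rho^{L/2}(1+\mc E).
\]
Hence Jensen's inequality, \eqref{eq:frame} and \eqref{eq:jump} give
\begin{equation}
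\E|\nabla F(Y)-s_{u_L}(y_L)|^2\le D^{-90}(1+\mc E)+2\sum_im_i\,\PP\big(|h_i(X)|\le\sqrt{u_{L/2}}\big). \label{eq:avoid}
\end{equation}

Let $g_{i,v}(x)=\int h_i\,d\nu^x_v$. For any $1$-Lipschitz function $h$, the gradient of $x\mapsto\int h\,d\nu^x_v$ is $v^{-1}$ times the covariance of $h$ and the identity under $\nu^x_v$. By Lemma~\ref{smoothing}(b), it has norm at most $4$. So $g_{i,v}$ is $4\Lambda$-Lipschitz. Taking $h=\sum_ic_i\sqrt{m_i}\,h_i$ with $|c|=1$, we also obtain
\[
\sum_im_i(g_{i,v}(x)-g_{i,v}(x'))^2\le16|x-x'|^2 .
\]
Let $\mc B_i$ be the event that $|g_{i,u_j}(y_j)-g_{i,u_j}(x_j)|>\sqrt{u_j}$ for some $j$. By Markov's inequality,
\begin{equation}
\sum_im_i\,\PP(\mc B_i)\le16\,\mc E. \label{eq:pushed}
\end{equation}

Fix $i$. The increments $g_{i,u_{j+1}}(x_{j+1})-g_{i,u_j}(y_j)$ for $j<L$, and $h_i(X)-g_{i,u_L}(y_L)$ for $j=L$, are conditionally centered. By Lemma~\ref{smoothing}(b) they are sub-Gaussian with proxy $64\Lambda^2u_j$. As $\Lambda\le\log D$, they are all at most $\ell\sqrt{u_j}$ in absolute value, outside an event $\mc B_i'$ of probability at most $D^{-25}$.

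Suppose that neither $\mc B_i$ nor $\mc B_i'$ occurs and that $|h_i(X)|\le\sqrt{u_{L/2}}$. Summing the increments backwards from $L$ gives
\begin{equation}
|g_{i,u_j}(x_j)|\le4\ell\sqrt{u_j}\qquad\text{for all }1\le j\le L/2. \label{eq:close}
\end{equation}
If $|g_{i,u_j}(x)|\le4\ell\sqrt{u_j}$, then $\nu^x_{u_j}(|h_i|\le5\ell\sqrt{u_j})\ge1/2$ by Chebyshev's inequality. So by Lemma~\ref{smoothing}(c), the conditional probability of the $j$-th event in \eqref{eq:close}, given $\mc G_{j-1}$, is at most
\[
2\,\nu^{y_{j-1}}_{u_{j-1}}\big(|h_i|\le5\ell\sqrt{u_j}\big)\le10\ell^2\sqrt\rho\le\rho^{1/4}.
\]
Thus \eqref{eq:close} has probability at most $\rho^{L/8}\le D^{-25}$. We conclude that
\[
\PP\big(|h_i(X)|\le\sqrt{u_{L/2}}\big)\le\PP(\mc B_i)+2D^{-25}.
\]
Insert this in \eqref{eq:avoid}, and use \eqref{eq:pushed} and $\sum_im_i\le D$. \qed

\subsection{Proof of Proposition \ref{recursion}}
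\label{proof:recursion}

\textbf{Readings.}
A \emph{reading} of a value $x$ with noise $\tau$ is a vector $x+\tau\xi$ held by the algorithm. The algorithm knows $\tau$, but not $x$ or the \emph{residual} $\xi$. It can perform three operations, each of which consumes its inputs.
\begin{itemize}
\item \emph{Pad:} add fresh Gaussian noise to raise $\tau$ to a prescribed level.
\item \emph{Combine:} form a linear combination of distinct readings and add a known vector. With coefficients $c_j$ and noises $\tau_{(j)}$, the new noise is $(\sum_jc_j^2\tau_{(j)}^2)^{1/2}$.
\item \emph{Copy:} produce $j$ readings with noise $\tau\sqrt j$ by adding $\tau\sqrt j\,(\xi_i-\bar\xi)$, where $\xi_1,\dots,\xi_j$ are fresh standard Gaussians with average $\bar\xi$.
\end{itemize}
Each operation acts on the residuals by a Markov kernel that does not depend on the values. It sends independent standard Gaussian residuals to independent standard Gaussian residuals.

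\textbf{The routine.}
$\Score_0$ returns a draw from $\mc N(0,(L+1)\sigma_0^2\Id)$. Since $|s_u|\le D$, the claim holds for $k=0$.

For $k\ge1$, we traverse the $p$-ary tree of depth $L$, visiting parents before children. In this proof $n$ denotes a node. A node at depth $j$ has variance $v=\rho^ju$ and holds a reading, with noise $\tau_k\sqrt v$, of a value $y_n$ called its center. The root has center $y$ and holds the input. An internal node uses the circuits of size $N$ from Proposition~\ref{circuits}, for the variance $v$ and the noise level $\sigma=\sigma_k$. It proceeds as follows.
\begin{enumerate}
\item Make two copies of the reading. Pad the first to noise $r_*\sqrt v$, obtaining $Y_n=y_n+r_*\sqrt v\,z_n$. From now on, treat $Y_n$ as a known vector. Draw a fresh $\zeta_n\sim\gamma$.
\item Evaluate the circuits $\Gamma_i(z_n,\zeta_n)$ on readings. Since $z_n=(Y_n-y_n)/(r_*\sqrt v)$, the vector $\sigma_kw_l$ in \eqref{eq:circuit} is the value of $s_{v_l}$, with $v_l=v(1-r_l^2)$, at the point
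\[
\Big(1-\frac{r_lc_l}{r_*}\Big)y_n+\frac{r_lc_l}{r_*}Y_n+\sqrt v\,r_l\Big(c_l'\zeta_n+\sum_{j<l}c_{lj}w_j\Big).
\]
Combine unused copies of the readings of $y_n$ and of the earlier $w_j$ into a reading of this point. Pad it to noise $\tau_{k-1}\sqrt{v_l}$, apply $\Score_{k-1}(v_l,\cdot)$, and divide by $\sigma_k$. Regard the result as a reading of $w_l$ with noise $\sqrt{L+1}\,\sigma_{k-1}/\sigma_k=\sqrt{L+1}\,\tau_{k+1}$.
\item For each child $ni$, combine these into a reading of $y_{ni}=Y_n+r_*\sqrt v\,\Gamma_i(z_n,\zeta_n)$. Pad it to noise $\tau_k\sqrt{\rho v}$.
\end{enumerate}
We check that the padding is possible. We need at most $pN$ copies of the second reading of $y_n$, and at most $N+1$ copies of each reading of a $w_j$. Recall that $p$, $L$ and $1/\rho$ are $N^{o(1)}$. So the noise before padding is at most $N^3\tau_k\sqrt v\le\tau_{k-1}\sqrt{\rho v}$ in step 2, and at most $N^3\tau_{k+1}\sqrt v\le\tau_k\sqrt{\rho v}$ in step 3.

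A leaf evaluates $\nabla F$ at the reading $Y_n$ that it holds. Let $\pi_n$ be the product of the weights $\omega_i$ along the path to $n$. These sum to one at each depth. With a fresh $\xi\sim\gamma$, the output is
\begin{equation}
\sum_{n\text{ leaf}}\pi_n\nabla F(Y_n)+\sigma_k\sum_{n\text{ internal}}\pi_n\zeta_n+\sigma_k\Big(L+1-\sum_{n\text{ internal}}\pi_n^2\Big)^{1/2}\xi. \label{eq:output}
\end{equation}
The tree has $D^{o(1)}$ nodes. Hence there are at most $N^2$ calls to $\Score_{k-1}$ and at most $N^4$ other operations, which proves the cost bound by induction.

\textbf{Entropy of the residuals.}
Let $\mc K$ be the divergence of the input, which we may assume finite. At any time, list all $z_n$ and $\zeta_n$ created so far, together with the residuals of all readings not yet consumed. We track the divergence of this list from the standard Gaussian law. Initially it is $\mc K$. Padding, combining, copying and drawing $\zeta_n$ do not increase it.

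Consider a call to $\Score_{k-1}$, and condition on all entries of the list except the residual of its input. The value of that input is a function of $y$ and the listed $z_n,\zeta_n$, so it is now deterministic. The induction hypothesis therefore applies to the conditional law. By the chain rule, the call increases the divergence of the list by at most $e_{k-1}$. At the end, the divergence is at most
\begin{equation}
\mc E=\mc K+N^2e_{k-1}. \label{eq:budget}
\end{equation}
In particular the list has a density, and so does each $Y_n$.

\textbf{Coupling.}
For an internal node $n$, let $\mc F_n$ be generated by the pairs $(z_{n'},\zeta_{n'})$ of earlier nodes. The center $y_n$ is $\mc F_n$-measurable. Let $\mc K_n$ be the expected divergence from $\gamma$ of the law of $z_n$ given $\mc F_n$. By the chain rule, $\sum_n\mc K_n\le\mc E$.

By the inequality of \citet{talagrand1996}, the Knothe map from a law $\mu$ to $\gamma$ has mean squared displacement at most $2\KL(\mu\|\gamma)$. Applied conditionally, it gives a vector $\tilde z_n$, determined by $\mc F_n$ and $z_n$, which has law $\gamma$ given $\mc F_n$ and satisfies $\E|z_n-\tilde z_n|^2\le2\mc K_n$. As $\zeta_n$ is fresh, $(\tilde z_n,\zeta_n)$ has law $\gamma\otimes\gamma$ given $\mc F_n$. Using the functions of Proposition~\ref{circuits}, define
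\[
x_{ni}=y_n+r_*\sqrt v\,X_i(y_n,\tilde z_n,\zeta_n),\qquad \zeta_n'=\zeta'(y_n,\tilde z_n,\zeta_n).
\]
Given $\mc F_n$, we have $x_{ni}\sim\nu^{y_n}_{v,\rho v}$ and $\zeta_n'\sim\gamma$. Both are measurable with respect to the $\sigma$-field of every later node. Hence the $\zeta_n'$ are independent standard Gaussians. Since $\Gamma_i$ is $1$-Lipschitz,
\begin{equation}
\|y_{ni}-x_{ni}\|_2\le\sqrt v\,\big(3\sqrt{\mc K_n}+D^{-20}\big). \label{eq:push}
\end{equation}

\textbf{Error of the output.}
At an internal node, Proposition~\ref{circuits}, Lemma~\ref{smoothing}(a) and \eqref{eq:push} give
\[
\Big\|\sigma_k\zeta_n+\sum_i\omega_is_{\rho v}(y_{ni})-s_v(y_n)-\sigma_k\zeta_n'\Big\|_2\le3\ell^7\sqrt{\mc E}+D^{-19}.
\]
At a leaf $n$, apply Lemma~\ref{avoid} along the path from the root. The filtration consists of the $\sigma$-fields $\mc F$ of the internal nodes on this path, followed by the full $\sigma$-field. By \eqref{eq:push}, the first hypothesis holds with $18\ell^{12}\mc E+D^{-39}$ in place of $\mc E$. The second holds because the residual of the leaf has second moment at most $2d+4\mc E$, again by Talagrand's inequality. So
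\[
\|\nabla F(Y_n)-s_{\rho^Lu}(y_n)\|_2\le C\ell^6\sqrt{\mc E}+2D^{-10}.
\]

Sum these relations with the weights $\pi_n$. The values of $s$ telescope, and the first two terms of \eqref{eq:output} add up to
\[
s_u(y)+\sigma_k\sum_{n\text{ internal}}\pi_n\zeta_n'+\Delta,\qquad \|\Delta\|_2\le\ell^8\sqrt{\mc E}+3D^{-10}.
\]
Without $\Delta$, the output would have exactly the desired Gaussian law. The last term of \eqref{eq:output} is an independent Gaussian of variance at least $\sigma_k^2\ge D^{\eps/2}$. By joint convexity of the divergence and \eqref{eq:budget}, the divergence of the output is at most
\[
\frac{\E|\Delta|^2}{2\sigma_k^2}\le\ell^{16}D^{-\eps/2}(\mc K+N^2e_{k-1})+D^{-19}\le\mc K+D^{-\eps/4}e_{k-1}+D^{-19}\le\mc K+e_k .
\]
This completes the induction. \qed

\subsection{Proof of Theorems \ref{step} and \ref{main}}
\label{proof:main}

\textbf{One proximal step.}
Add Gaussian noise to the known point $y$, and run the tree of $\Score_{k_*}(u,\cdot)$ along its first branch only. Let $y_0=y,y_1,\dots,y_L$ be the centers on this branch, and let $u_j=\rho^ju$. Pad the reading of $y_L$ to noise $\sqrt{u_L}$ and return it. The cost is at most $N^{5(k_*+1)}\le D^\eps$.

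The output is a deterministic function of the list of residuals. By \eqref{eq:budget}, this list has divergence at most $N^2e_{k_*-1}\le D^{-17}$. By Pinsker's inequality, at a cost of $D^{-8}$ in total variation we may assume that it is exactly standard Gaussian.

Proposition~\ref{circuits} then gives $\|y_{j+1}-x_{j+1}\|_2\le\sqrt{u_j}\,D^{-20}$, where $x_{j+1}$ has conditional law $\nu^{y_j}_{u_j,u_{j+1}}$. The gradient in $x$ of the log-density of $\nu^x_v$ is $(X-\E X)/v$. Lemma~\ref{smoothing}(b) therefore gives $\TV(\nu^x_v,\nu^{x'}_v)\le|x-x'|/\sqrt v$. Since $\E\,\nu^{x_{j+1}}_{u_{j+1}}=\E\,\nu^{y_j}_{u_j}$, summing over $j$ yields
\[
\TV\big(\E\,\nu^{y_L}_{u_L},\ \nu^y_u\big)\le L\ell^6D^{-20}.
\]
Finally, the Gaussian LSI gives $\KL(\nu^x_{u_L}\|\mc N(x,u_L\Id))\le u_LG^2/2\le D^{-198}$. The total error is at most $D^{-7}$, which proves Theorem~\ref{step}.

\textbf{The full sampler.}
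We may assume that $\eps<1$ and, by enlarging $C_\eps$, that $D$ is large. Let $c=(\alpha+\beta+M^2)^{1/2}$ and change variables to $cq$. The functions $F(\cdot/c)$ and $c\,h_i(\cdot/c)$ satisfy Assumption~\ref{kinks} with weights $m_i/c$ and constants $\beta/c^2\le1$, $M/c\le1$, $G/c\le D$ and $\Lambda$. The LSI constant becomes $1/\kappa$.

Run the proximal sampler with $t=D^{-\eps/3}$. By \eqref{eq:prox} and Pinsker's inequality, $\mc O(\kappa D^{\eps/3}\log D)\le D^2$ exact steps reach error $\delta/2$. Implement each step by Theorem~\ref{step} with exponent $\eps/3$. This adds at most $D^{-5}\le\delta/2$ to the error, and the total cost is $\mc O(\kappa D^{2\eps/3}\log D)$. \qed

\subsection{Proof of Corollary \ref{product}}
\label{proof:product}

For each coordinate $i$ and each breakpoint $t$ of $\phi$, take $h(q)=(Oq)_i-t$, with weight equal to the absolute jump of $\phi'$ at $t$. Assumption~\ref{kinks} holds with $\beta=0$, $\Lambda=1$, $J=\mc O(d)$, $G=\mc O(\sqrt d)$, and $M$ equal to the total variation of $\phi'$.

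The law proportional to $e^{-\phi}$ is a bounded perturbation of a two-sided exponential law, so it has a spectral gap $\alpha>0$. The $\chi^2$ divergence of $\mc N(0,1)$ from it is finite. In the coordinates $Oq$, the exact proximal chain started from $\gamma$ has independent components. The $\chi^2$ version of \eqref{eq:prox} in one dimension then gives $\KL(P_k\|P)\le C_\phi\,d\,(1+\alpha t)^{-2k}$. This replaces the only use of the LSI in the proof of Theorem~\ref{main}. \qed

\subsection{Proof of Theorem \ref{shallow}}
\label{proof:shallow}

Constants in this proof depend only on $B$.

\textbf{The kinks.}
For $x_i\ne0$, take $h_{ij}(q)=q_j\cdot x_i/|x_i|$ with weight $B/n$. We have
\[
w\cdot\nabla F(q)=\frac1n\sum_{i,j}\mc L_i'(f_q(x_i))\,c_j\,(w_j\cdot x_i)\,\mathbf 1\{q_j\cdot x_i>0\}.
\]
The map $q\mapsto f_q(x_i)$ is $d_1^{-1/2}$-Lipschitz, and $\sum_j|w_j\cdot x_i|\le d_1^{1/2}|w|$. So Assumption~\ref{kinks} holds with $\beta=M=B$, $\Lambda=1$, $G=B\sqrt{d_1}$ and $J\le nd_1$. By Theorem~\ref{main}, it remains to prove an LSI whose constant depends only on $B$. Such inequalities for smooth mean-field models are due to \citet{wang2024} and \citet{chewi2024}. The spectral gap argument below follows \citet{ledoux2001} and \citet{wang2024}.

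\textbf{Covariances.}
We claim that $\Cov(\nu^y_v)\preceq v(1+C\sqrt v)\,\Id$ for all $y$ and $0<v\le1$. We use the following result \citep{fathi2024, brigati2025}. If $\phi$ is $K$-Lipschitz, the law proportional to $e^{-\phi}\mc N(y,v\,\Id)$ is an image of $\gamma$ under a map with Lipschitz constant $\sqrt v\exp(C_0(K\sqrt v+K^2v))$, where $C_0$ is absolute. This proves the claim for bounded $d_1$, so we assume that $d_1$ is large.

Replace the ReLU by a softplus of arbitrarily small width. It is smooth and $1$-Lipschitz, and the covariance converges as the width tends to zero. Let $W$ be the potential of $\nu^y_v$. Since $F$ is $B$-Lipschitz in each $q_j$, the conditional law of each neuron has spectral gap at least $\lambda_1=v^{-1}e^{-C\sqrt v}$.

The Hessian of $W$ is the sum of a block-diagonal matrix and the positive semidefinite matrix $\frac{d_1}n\sum_i\mc L_i''\,\nabla_qf_q(x_i)\nabla_qf_q(x_i)^\top$. The diagonal blocks of the latter have norm at most $B/d_1$. Thus $\nabla^2W\succeq\operatorname{diag}(\nabla^2_{jj}W)-(B/d_1)\Id$. Apply Bochner's identity to the full measure and then to each conditional law. For test functions $g$ we get
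\begin{align*}
\E(\nabla^*\nabla g)^2&=\E|\nabla^2g|^2+\E\langle\nabla g,\nabla^2W\nabla g\rangle\\
&\ge\sum_j\E(\nabla_j^*\nabla_jg)^2-\frac B{d_1}\E|\nabla g|^2\ \ge\ \Big(\lambda_1-\frac B{d_1}\Big)\E|\nabla g|^2 .
\end{align*}
An inequality $\E(\nabla^*\nabla g)^2\ge c\,\E|\nabla g|^2$ is equivalent to a spectral gap of at least $c$ \citep[Section 4.8]{bakry2014}. For large $d_1$ we have $\lambda_1-B/d_1\ge\lambda_1(1-v/2)$, and the claim follows.

\textbf{The LSI.}
The identity $H_v(y)=v^{-1}\Id-v^{-2}\Cov(\nu^y_v)$ gives $H_v\succeq-Cv^{-1/2}\Id$. So the flow \eqref{eq:flow} with $u=1$ and $y=0$ expands distances by a factor of at most $\exp(\int_0^1Cr(1-r^2)^{-1/2}dr)=e^C$. It sends $\gamma$ to $\nu^0_1=P$. Hence $P$ satisfies an LSI with constant $e^{-2C}$. \qed

\subsection{Proof of Theorem \ref{deep}}
\label{proof:deep}

Constants in this proof depend only on $B$. For $R\ge1$, let $F_R$ be the potential with the activation $\min(\max(t,0),R)$.

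\textbf{The kinks.}
We show that $F_R$ satisfies Assumption~\ref{kinks} with $\beta,M\le CR^2$, $\Lambda\le CR$, $G\le CR\sqrt d$ and $J\le2nd$. For each data point and hidden neuron, we use the two functions $(h_l)_j$ and $(h_l)_j-R$, each with weight $C/n$. Condition (a) holds in the direction of the bias $(b_l)_j$. Let $\mc R$ be the set where none of these functions vanishes. By averaging, it suffices to treat one data point.

Let a dot denote the derivative in a direction $w$, and let $\chi_l$ be the diagonal matrix of the derivatives of the activations. Then
\[
\dot h_l=A_l\chi_{l-1}\dot h_{l-1}+\dot A_lz_{l-1}+\dot b_l ,
\]
where the first term is absent for $l=1$. The bound on row sums gives $|\dot A_lv|\le B|v|_\infty|w|$. For $l\ge2$ the same holds for $\dot A_l^\top$, and $\|A_l\|\le B$ by Schur's test. By induction, $|\dot h_l|\le CR|w|$. This proves (b) and the bound on $\Lambda$. The backward signals are $g_l=\nabla\mc L$ at the output and $g_l=\chi_lA_{l+1}^\top g_{l+1}$ below it. Their entries are bounded by $C$, by the bound on column sums. This gives the bound on $G$.

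For (c), mark the quantities at $q'$ with a prime. Subtract the two recursions and pair them with the backward signals at $q'$. This expresses $w\cdot(\nabla F_R(q')-\nabla F_R(q))$ as $(\nabla\mc L(f_{q'})-\nabla\mc L(f_q))\cdot\dot f_q$ plus
\[
\sum_lg_l'\cdot\Big[A_l'(\chi_{l-1}'-\chi_{l-1})\dot h_{l-1}+(A_l'-A_l)\chi_{l-1}\dot h_{l-1}+\dot A_l'(z_{l-1}'-z_{l-1})+(\dot A_l'-\dot A_l)z_{l-1}\Big].
\]
For $l=1$ only the last term is present. The first term in the bracket contributes at most $C\sum_j|(\dot h_{l-1})_j|$, where the sum runs over the neurons whose state differs at $q$ and $q'$. This is the sum in (c). Every other term is at most $CR^2|w||q'-q|$, by the preceding bounds and the boundedness of $\tanh''$.

\textbf{Removing the cap.}
Let $D_1=nd(1+\alpha^{-1})/\delta$, enlarged to a constant if necessary. Let $\mc B$ be the set where all biases are at most $5\log D_1$ in absolute value. On $\mc B$ all pre-activations are $\mc O(\log D_1)$, so $F=F_R$ there for some $R=C\log D_1$.

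Run the algorithm of Theorem~\ref{main} from $\gamma$, with the gradient and the constants of $F_R$, the constant $\alpha$, and accuracy $\delta/2$. Here $\kappa\le CR^4(1+\alpha^{-1})$ and $D\le D_1^C$. With a small enough exponent it has the stated cost and takes at most $D_1^2$ proximal steps, of a size $t\le1$. The exact chain for $F$ converges by \eqref{eq:prox}, and the algorithm approximates the exact chain for $F_R$. It remains to compare these two exact chains.

Both $F$ and $F_R$ are $C$-Lipschitz in each bias $b$. So for either potential, the law of this coordinate under $\nu^y_u$ lies stochastically between $\mc N(y_b-Cu,u)$ and $\mc N(y_b+Cu,u)$, where $y_b$ is the corresponding coordinate of $y$. One step $b\to b'$ of either chain thus satisfies
\[
\E e^{\pm b'}\le e^{Ct}\big(\E e^{\pm b}\big)^{1/(1+t)} .
\]
These exponential moments stay bounded, whichever potential is used at each step. Each step therefore ends outside $\mc B$ with probability at most $CdD_1^{-5}$. From a common center, the two conditional laws agree after conditioning on $\mc B$. Hence the two chains differ by at most $CdD_1^{-3}\le\delta/2$ in total variation. \qed

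\end{document}
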